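# The Resolution Limit of Data Synchronization at High Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous prices are usually treated as a damaged version of a synchronous panel. We show that they carry more information about systematic risk than a synchronous panel does, and we determine how much more. Let $N$ assets each trade about $n$ times, at independent random instants. The price path and the integrated variance of a diversified portfolio can then be estimated with mean squared error of order $1/(n\sqrt{N\log N})$, whereas synchronous trading allows no better than $1/n$. Neither a factor structure nor a relation between $N$ and $n$ is needed. We prove that this rate is minimax, find its form under microstructure noise, and obtain the exact minimax constants without noise. In a Gaussian factor model we compute the exact asymptotic risk of recovering the matrix of common returns, and we attain it without knowing the loadings. Leading eigenvalues can also be estimated faster than at the rate $n^{-1/2}$.

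**Key words:** High-Frequency Data; Asynchronous Trading; Factor Model; Minimax Risk; Fourier Estimator.

## 1. Introduction

No two stocks trade on the same clock. At almost every instant the current value of a portfolio is therefore unobserved, and it must be inferred from prices of different ages. Index values, portfolio risks and principal components all rest on this inference. The usual remedies, such as previous-tick sampling (Zhang 2011) and refresh times (Barndorff-Nielsen et al. 2011), aim to lose as little as possible relative to a panel in which all assets trade together.

Two lines of theory support that benchmark. The first keeps the number of assets fixed. Without noise, covariation is estimable at the rate $n^{-1/2}$ (Hayashi and Yoshida 2005), and this rate is optimal (Ogihara 2015). With noise of fixed size, asynchronicity does not affect the efficiency bound (Bibinger et al. 2014). The second line studies principal components and large factor models (Aït-Sahalia and Xiu 2017, 2019; Kong 2018; Dai et al. 2019; Chen et al. 2020). Its rates for systematic volatility and eigenvalues are $n^{-1/2}$ or slower.

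Kong, Liu and Wu (2025) set a more ambitious goal. They regard each observed return as a linear constraint on a latent return matrix, indexed by the pooled trading times of all assets, and they recover its common component by nuclear norm minimization. Their error bounds involve the average duration between trades. Their formulation raises a basic question. One asset has $n$ trades and the market has $nN$. On how fine a time scale can the market be reconstructed?

In this paper we show that the effective number of observations is $n\sqrt{N\log N}$. There are three main contributions.

1. We find the minimax rate for the path and the variance of a diversified portfolio, allowing stochastic volatility, leverage, arbitrary correlations and noise (Theorems 1 and 2).
2. We find the exact minimax constants (Theorem 3).
3. For the target of Kong, Liu and Wu, the common return matrix, we find the exact risk as a function of the grid, for strong and weak factors (Theorem 4). Consistent recovery is possible on grids far finer than any asset's trading, but not on the pooled grid itself.

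Theorem 5 carries the gain over to eigenvalues. To our knowledge, no rate faster than $n^{-1/2}$ was known for these problems.

Our estimator interpolates each price series and then inverts the *expected* interpolation operator. Several earlier ideas lie behind it. Lo and MacKinlay (1990) showed that nontrading acts on a large portfolio as a linear filter. Mastromatteo et al. (2011) computed and inverted the filter that Poisson sampling applies to a cross-spectrum. Clément and Gloter (2011) studied the related bias of the Fourier estimator of Malliavin and Mancino (2009). The notion of unbiasedness that we use is that of Horvitz and Thompson (1952).

Two earlier results are closest in spirit. Cai and Yuan (2011) showed that independent designs beat a common design for estimating the mean of smooth random curves observed with noise. Bibinger et al. (2014) showed that, under noise of fixed size, $N$ perfectly correlated assets reduce the efficient variance by a factor $\sqrt N$. That gain comes from averaging the noise and is also available with synchronous data. The gain found here is caused by asynchronicity.

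Section 2 introduces the model and the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology and Model Specification

### 2.1. Asynchronicity and the Expected Linear System

The vector $X=(X_1,\dots,X_N)'$ of log-prices follows
$$dX(t)=\mu_t\,dt+\sigma_t\,dW(t),\qquad 0\le t\le1,\qquad X(0)=0,$$
where $W$ is a Brownian motion of any dimension. Let $\Sigma=\int_0^1\sigma_t\sigma_t'\,dt$ and $\bar X=N^{-1}\sum_iX_i$. We observe the closing prices $X(1)$. Asset $i$ also trades at $n_i$ random times $\tau$, where we observe $Y_i(\tau)=X_i(\tau)+\eta_{i\tau}$. The noise variance is at most a known $v\ge0$.

Identify the times $0$ and $1$. The trades of asset $i$ cut the resulting circle into $n_i$ arcs $I=(a,a+\ell]$. Let $\Delta_Ix$ be the increment of a path $x$ over $I$. For the arc through $0$, it is the sum of the increments over the first and last durations. Write
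$$e_k(t)=e^{2\pi\mathrm ikt},\qquad z_k(x)=\int_0^1e_{-k}\,dx,\qquad \chi_I(k)=\int_Ie_{-k}\,dt .$$
For independent uniform trading times, define the *transfer function*
$$m_{ik}=E\sum_I\frac{|\chi_I(k)|^2}{\ell+v}=n_i(n_i-1)\int_0^1\frac{\sin^2(\pi k\ell)}{(\pi k)^2(\ell+v)}(1-\ell)^{n_i-2}\,d\ell, \tag{1}$$
and put
$$\hat z_{ik}(x)=\frac1{m_{ik}}\sum_I\frac{\chi_I(k)}{\ell+v}\,\Delta_Ix,\qquad \hat z_{ik}=\hat z_{ik}(Y_i). \tag{2}$$

The position of an arc is uniform given its length, and $\int_0^1\chi_I(k)\Delta_Ix\,da=|\chi_I(k)|^2z_k(x)$. Hence
$$E\,\hat z_{ik}(x)=z_k(x)\quad\text{for every continuous path $x$ and every $k$.} \tag{3}$$
This holds far above the Nyquist frequency $n_i/2$. A single $\hat z_{ik}$ is very noisy there. Given the prices, however, the errors of different assets are independent, so they diversify even when the prices do not.

### 2.2. Computational Issues

For a cutoff $K$, the synchronized prices are
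$$\hat X_i(t)=tX_i(1)+\hat y_i+\sum_{1\le|k|\le K}\frac{\hat z_{ik}}{2\pi\mathrm ik}\,e_k(t). \tag{4}$$
Here $\hat y_i$ is the trapezoidal rule on the circle, applied to the values $Y_i(\tau)-\tau X_i(1)$. In (4) only, the coefficients with $|k|\le n_i$ are computed with $v$ replaced by $0$ in (1) and (2).

The covariance estimator is
$$\hat\Sigma_{ij}=\frac1{2K}\sum_{K<|k|\le2K}\hat z_{ik}\overline{\hat z_{jk}},\qquad i\ne j. \tag{5}$$
For $\hat\Sigma_{ii}$ we use the estimator of Zhou (1996): the sum of squares of the $n_i+1$ observed returns, plus twice the sum of products of adjacent returns. No iteration is required.

To reach the exact constants we reserve a vanishing fraction of the trades and use them to build a pilot path $\tilde C_i$ for the common part of $X_i$. On the remaining trades we use
$$\check z_{ik}=\hat z_{ik}-\hat z_{ik}(\tilde C_i)+z_k(\tilde C_i). \tag{6}$$
By (3), this adjustment creates no bias, whatever the quality of the pilot.

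### 2.3. Technical Assumptions

Fix $C_0\ge2$. The letter $C$ denotes constants that depend only on $C_0$ and on parameters declared fixed.

**Assumption 1.** We have $4\le n\le n_i\le C_0n$. The trading times are uniform on $[0,1]$. The noise terms are centered, have variance at most $v$, and are identically distributed within each asset. All times and noise terms are independent of each other and of the price filtration.

This is Poisson trading conditional on the observed counts, so no intensity has to be estimated.

**Assumption 2.** The coefficients are predictable, and $|\mu_{it}|+(\sigma_t\sigma_t')_{ii}^{1/2}\le C_0$ for all $i$ and $t$.

The last assumption is used only in Theorem 4.

**Assumption 3.** We have $X=BW+Z$, where $W$ has fixed dimension $r$, $Z_i=\sqrt{s_i}\,W_i^*$, and all the Brownian motions are independent. Let $\beta_i'$ be the rows of $B$, and let $\Lambda=N^\alpha$ for a fixed $\alpha\in(0,1]$. Then
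$$|\beta_i|^2\le C_0\Lambda/N,\qquad B'B\succeq(\Lambda/C_0)I_r,\qquad 1/C_0\le s_i\le C_0 .$$

## 3. Main Theoretical Results

For $D\ge\max(1,nv)$, define the effective sample size
$$\omega(D)=n\left\{D\log\left(1+\frac1{nv+1/D}\right)\right\}^{1/2}.$$
Without noise, $\omega(D)=n\sqrt{D\log(1+D)}$. In the first theorem $D$ is the effective number of holdings in a portfolio.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $D\ge\max(1,nv)$, and take $K=n+\lceil\omega(D)\rceil$. For every $w$ with $\sum|w_i|\le1$ and $\sum w_i^2\le1/D$,*
$$E\int_0^1\{w'\hat X(t)-w'X(t)\}^2dt+E(w'\hat\Sigma w-w'\Sigma w)^2\le\frac C{\omega(D)} .$$

For a class of models, let $\mathcal R_{\rm path}$ and $\mathcal R_{\rm var}$ be the minimax risks
$$\inf_{\tilde X}\sup E\int_0^1(\tilde X-\bar X)^2dt\qquad\text{and}\qquad\inf_{\tilde V}\sup E(\tilde V-\langle\bar X\rangle_1)^2,$$
where the infima run over all estimators.

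**Theorem 2.** *Let $n_i=n$ and $N\ge\max(2,nv)$. Over the models satisfying Assumptions 1 and 2,*
$$\mathcal R_{\rm path}\asymp\mathcal R_{\rm var}\asymp1/\omega(N).$$
*If instead all assets trade at the same $n$ exogenous times, both risks are at least $1/(Cn)$, even when $v=0$.*

**Remark 1 (The Value of Asynchronicity).** The number $nv$ is the noise-to-signal ratio of one return. The gain over synchronous trading is unbounded whenever $N/(1+nv)\to\infty$. Noise comparable to a single return removes only the logarithm.

The next result identifies the constants. Fix $c,s>0$. Let $\mathcal P(c,s)$ be the class of driftless models with
$$d\langle\bar X\rangle_t\le c\,dt,\qquad d\langle X_i-\bar X\rangle_t\le s\,dt\quad(i\le N).$$
Volatilities and correlations may be arbitrarily irregular.

**Theorem 3.** *Let Assumption 1 hold with $n_i=n$ and $v=0$. Over $\mathcal P(c,s)$, as $n,N\to\infty$ at any relative speed,*
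$$\mathcal R_{\rm path}\sim\frac{\sqrt{cs}}{2\,n\sqrt{N\log N}},\qquad \mathcal R_{\rm var}\sim\frac{8\,c^{3/2}s^{1/2}}{n\sqrt{N\log N}} .$$

**Remark 2 (Interpretation of the Constants).** These are the risks that would arise if the index were observed continuously in white noise of intensity $s/(n^2N\log N)$; compare Reiss (2011). Idiosyncratic variation thus plays the part of measurement error. The logarithm comes from (1). At frequency $k$, each octave of durations between $1/k$ and $1/n$ contributes equally.

We now turn to the common component. For an integer $1/\delta$, let $\Pi_\delta$ be the $N\times(1/\delta)$ matrix of increments of $BW$ on the grid of mesh $\delta$. Its energy is $E\|\Pi_\delta\|_F^2=\operatorname{tr}B'B\asymp\Lambda$. Define
$$\Omega=\left(\log\Lambda\sum_{i=1}^N\frac{n_i^2}{s_i}\beta_i\beta_i'\right)^{1/2},\qquad\varphi(x)=\frac{1-e^{-x}}x,\qquad\mathcal R_\delta=\operatorname{tr}\{B'B\,\varphi(\delta\Omega)\}.$$

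**Theorem 4.** *Let Assumptions 1 and 3 hold with $v=0$, and let $n,N\to\infty$. The following statements hold uniformly in the parameters and in $\delta\le1/n$.*

*(a) Every estimator, even one that knows $B$ and the $s_i$, has $E\|\hat\Pi-\Pi_\delta\|_F^2\ge\mathcal R_\delta-o(\Lambda)$.*

*(b) Suppose that $N^{2-2\alpha}\log n=o(n)$, which is automatic for $\alpha=1$. Then an estimator that knows only $r$, $\alpha$ and $C_0$ has $E\|\hat\Pi-\Pi_\delta\|_F^2\le\mathcal R_\delta+o(\Lambda)$.*

*(c) For the increment matrix $\Pi$ of $BW$ on the pooled grid of all trades, every estimator has $E\|\hat\Pi-\Pi\|_F^2\ge(1-o(1))E\|\Pi\|_F^2$.*

**Remark 3 (Dependence on Mesh and Liquidity).** Under the condition in (b), the relative error can tend to zero if and only if $\delta\,n\sqrt{\Lambda\log\Lambda}\to\infty$. Each asset enters $\Omega^2$ through the *square* of its number of trades. The relevant measure of liquidity is therefore a weighted root mean square.

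**Remark 4 (The Pooled Grid).** On the pooled grid no method asymptotically improves on the zero matrix. This regime lies outside Assumption 1 of Kong, Liu and Wu (2025). When no two assets trade together, that assumption allows at most $2(1+\sqrt N)$ pooled ticks in a duration. Here a typical duration contains a number of order $N$.

Finally, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$.

**Theorem 5.** *Let Assumptions 1 and 2 hold with $v=0$. Suppose that $\lambda_r-\lambda_{r+1}\ge N/C_0$ almost surely, for a fixed $r$. There are estimators such that, as $n,N\to\infty$,*
$$\max_{j\le r}|\hat\lambda_j/\lambda_j-1|=O_p\{n^{-1/2}(N\log N)^{-1/4}+n^{-1}\}.$$
*The error is always $o_p(n^{-1/2})$. For $r=1$ and $N\log N=O(n^2)$, no estimator has a uniformly faster rate.*

## 4. Conclusion

A large asynchronous panel resolves its common movements down to the time scale $1/(n\sqrt{N\log N})$ and no further. Explicit Fourier estimators reach this limit, while any synchronous panel with the same number of trades stops at $1/n$.

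We have assumed continuous prices, exogenous trading times and observed opening and closing prices. Some remainders in Theorems 3 and 4 decay only logarithmically, and we report no numerical experiments. We also leave open whether the nuclear norm estimator attains the limit.

# Appendix: Technical Proofs

## A.1. Preliminaries

We write $\|\xi\|_p$ for moment norms, $\|g\|$ for the $L^2$ norm of a function, and $\|\cdot\|_*$ for the nuclear norm. Call a real Itô process *regular* if its drift and volatility are bounded by $C$. For regular $U,V$ and a deterministic kernel $H$, put
$$J(H)=\int_0^1\!\!\int_0^tH(t,u)\,dV_u\,dU_t+\int_0^1\!\!\int_0^uH(t,u)\,dU_t\,dV_u .$$
The Burkholder inequality and Itô's formula give
$$\Big\|\int g\,dU\Big\|_4\le C\|g\|,\qquad\|J(H)\|_2\le C\|H\|,\qquad\int g\,dU\int\tilde g\,dV=J(g\otimes\tilde g)+\int g\tilde g\,d\langle U,V\rangle. \tag{7}$$
We also apply these conditionally on the trading times.

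Suppose that $v=0$. Let $u_I=1_I/\sqrt\ell$, and let $P_i$ be the projection onto the span of the $u_I$ of asset $i$. By rotation invariance, $M_i=EP_i$ satisfies $M_ie_k=m_{ik}e_k$. With $R_i=P_iM_i^{-1}-1$,
$$\hat z_{ik}(x)-z_k(x)=\int R_ie_{-k}\,dx,\qquad E\langle R_ie_k,R_ie_l\rangle=(m_{ik}^{-1}-1)1_{k=l}. \tag{8}$$
Let $P_i^+$ be the corresponding projection for the $n_i+1$ durations in $[0,1]$. The first and last durations have density $n_i(1-\ell)^{n_i-1}$, so
$$P_i^+\succeq P_i,\qquad E\langle e_k,(P_i^+-P_i)e_k\rangle\le2m_{ik}/(n_i-1). \tag{9}$$

For general $v$, define a measure on arcs and a sequence by
$$d\nu_i=n_i^2e^{-n_i\ell/8}\,da\,d\ell,\qquad L_k=\log\left(1+\frac1{nv+\min(1,n/|k|)}\right).$$
The measure $\nu_i$ dominates the mean measure of the arcs of asset $i$.

**Lemma 1.** *Both $m_{ik}$ and $\int|\chi_I(k)|^2(\ell+v)^{-1}d\nu_i$ are of order $\min(1,n^2/k^2)L_k$. If $v=0$ and $|k|\ge n_i$, then*
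$$m_{ik}=\frac{n_i(n_i-1)}{(2\pi k)^2}\{2\log(|k|/n_i)+O(1)\}. \tag{10}$$
*For $1\le k\le k'$, and for $K$ as in Theorem 1,*
$$L_k\le L_{k'}\le CL_k\{1+\log(k'/k)\},\qquad K\asymp\omega(D),\qquad Dn^2L_K\asymp K^2. \tag{11}$$

*Proof.* For the first two claims we may take $n_i=n$ and $k\ge0$.

For the upper bound when $k\le n$, use $|\chi_I(k)|\le\ell$. When $k>n$, use
$$\frac{|\chi_I(k)|^2}{\ell+v}\le\frac2{k^2(\ell+v+1/k)},\qquad\int_0^\infty\frac{e^{-n\ell/8}}{\ell+y}\,d\ell\le C\log\Big(1+\frac1{ny}\Big).$$
For the lower bound, note that $(1-\ell)^{n-2}\ge1/e$ on $[0,1/n]$. When $k\le n$, integrate (1) over $[1/(4n),1/(2n)]$. When $k>n$, the $j$th period contributes at least $1/\{2(j+kv)\}$ to $\int\sin^2(\pi k\ell)(\ell+v)^{-1}d\ell$. Sum over $j\le k/n$.

For (10), replacing $(1-\ell)^{n-2}$ by $1_{\ell\le1/n}$ changes $\int\sin^2(\pi k\ell)\ell^{-1}(1-\ell)^{n-2}d\ell$ by $O(1)$. The resulting integral is $\frac12\log(k/n)+O(1)$.

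If $nv\ge1$, every logarithm in $L_k$ and $\omega(D)$ is of order $1/(nv)$, which gives (11). If $nv<1$, then $L_k\ge\log(3/2)$ and $L_{k'}\le L_k+\log(k'/k)$. Also $\sqrt D/C\le\omega(D)/n\le D$. Hence $nv+n/K$ lies between $x/C$ and $C\sqrt x$, where $x=nv+1/D$. This again gives (11). ∎

**Lemma 2.** *Let $g(I)$ depend on an arc of asset $i$ and on the noise at its two ends. Then $\operatorname{Var}\sum_Ig(I)\le C\int E_\eta|g(I)|^2\,d\nu_i$.*

*Proof.* The Efron–Stein inequality bounds the variance by the sum, over trades, of the mean squared change caused by deleting that trade. The change is $g(I^-)+g(I^+)-g(I^-\cup I^+)$, where $I^\pm$ are the adjacent arcs. Each of these three arcs has a uniform position given its length. The lengths have Beta$(1,n_i-1)$ or Beta$(2,n_i-2)$ densities, and both are at most $Cn_ie^{-n_i\ell/8}$. ∎

Let $\mathcal G$ be generated by the price filtration and by any reserved trades. For a $\mathcal G$-measurable continuous path $y$, put
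$$\varepsilon_{ik}(y)=\hat z_{ik}(y+\eta_i)-z_k(y).$$
Given $\mathcal G$, these errors are centered and independent across assets. Let $\Gamma_i(y)$ be their conditional covariance matrix over a finite symmetric set of frequencies. Lemma 2 gives
$$\Gamma_i(y)\preceq C\int f_If_I^*\,\zeta_I\,d\nu_i,\qquad f_I(k)=\frac{\chi_I(k)}{m_{ik}\sqrt{\ell+v}},\qquad\zeta_I=\frac{(\Delta_Iy)^2+2v}{\ell+v}. \tag{12}$$

Say that $y$ has *size* $\rho$ on this set if, for some deterministic function $\vartheta$,
$$\|\zeta_I\|_2\le\vartheta(\ell)\quad\text{and}\quad\int|f_I(k)|^2\vartheta(\ell)\,d\nu_i\le\rho/m_{ik}\quad\text{for all $k$ in the set.}$$
By Lemma 1, regular processes have size $C$. For weights $b_k=b_{-k}\ge0$ on the set, write $[x,y]=\sum_kb_kx_k\bar y_k$. All brackets below are real.

**Lemma 3.** *Let $y,\tilde y$ have sizes $\rho,\tilde\rho$, let $V$ be regular, and let $i\ne j$. Then $\|\Gamma_i(y)_{kk}\|_2\le C\rho/m_{ik}$, and*
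$$E[\varepsilon_i(y),z(V)]^2\le C\rho\sum_k\frac{b_k^2}{m_{ik}},\qquad E[\varepsilon_i(y),\varepsilon_j(\tilde y)]^2\le C\rho\tilde\rho\sum_k\frac{b_k^2}{m_{ik}m_{jk}} .$$

*Proof.* The first bound follows from (12) and Minkowski's inequality.

For the second, (12) gives the bound $C\int E\{\zeta_I|[f_I,z(V)]|^2\}d\nu_i$. By Cauchy–Schwarz and (7), the integrand is at most $C\vartheta(\ell)\sum_kb_k^2|f_I(k)|^2$.

For the third, the conditional second moment is $\operatorname{tr}(b\Gamma_ib\Gamma_j)$, where $b=\operatorname{diag}(b_k)$. Its mean is at most
$$C\iint|[f_I,f_{I'}]|^2\vartheta(\ell)\tilde\vartheta(\ell')\,d\nu_i\,d\nu_j.$$
Integration over the two positions turns $|[f_I,f_{I'}]|^2$ into $\sum_kb_k^2|f_I(k)|^2|f_{I'}(k)|^2$. ∎

We next construct the pilot, for $v=0$ and $n,N\to\infty$. A *reserved sample* consists of $n_0=\lceil n/\log\min(n,N)\rceil$ randomly chosen trades of each asset. Disjoint reserved samples and the remaining trades are independent uniform samples. We have $n_0\to\infty$ and $n_0=o(n)$.

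Let the weights $a_i$ satisfy $|a_i|\le C/N$. They may be random, provided that they and the prices are jointly independent of the reserved sample. Put $K_0=\lceil n_0\sqrt N\rceil$. The *pilot* for $a'X$ is the path with derivative $\sum_{|k|\le K_0}\sum_ia_i\hat z_{ik}e_k$, computed from the reserved sample.

**Lemma 4.** *The difference $y$ between $a'X$ and its pilot has size $C$ at all frequencies. It has size $o(1)$ on $nN^{1/4}\le|k|\le n\sqrt N\log N$.*

*Proof.* Until the last paragraph, $m_k$, $M$ and $R_i$ refer to the reserved sample. Let $g$ be the Fourier projection of $1_I$ onto $|k|\le K_0$, and let $\xi_i=\int R_ig\,dX_i$. Then
$$\Delta_Iy=\sum_ia_i\int(1_I-g)\,dX_i-\sum_ia_i\xi_i .$$
The squared $L^4$ norm of the first sum is at most $C\|1_I-g\|^2\le C\min(\ell,1/K_0)$.

For $|k|\le K_0$ we have $1/m_k\le C(1+k^2/n_0^2)\le CN$. Therefore
$$E\|R_ig\|^2\le S:=\sum_{|k|\le K_0}|\chi_I(k)|^2/m_k\le C\{\ell+N\min(\ell,1/K_0)\}.$$
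Also $\|R_ig\|^2\le4\|M^{-1}g\|^2\le CNS$ surely. By (7), $E\xi_i^4\le CNS^2$ and $E\xi_i^2\xi_j^2\le CS^2$ for $i\ne j$. Given the prices and weights, the $\xi_i$ are independent and centered. Hence
$$E\Big(\sum_ia_i\xi_i\Big)^4\le CN^{-4}\sum_{i,j}E\xi_i^2\xi_j^2\le C(S/N)^2.$$

We may thus take $\vartheta(\ell)=C\{1/N+\min(1,1/(K_0\ell))\}$, which is bounded. Moreover,
$$\int_0^1\frac{|\chi_I(k)|^2}{\ell}\min\Big(1,\frac1{K_0\ell}\Big)d\ell\le\frac C{k^2}\log\Big(2+\frac{|k|}{K_0}\Big).$$
In the stated range, $|k|/K_0\le\log^2N$ and $L_k\asymp\log N$. The size is therefore $O(\log\log N/\log N)$. ∎

## A.2. Proof of Theorem 1

**Step 1: The path.** We claim that the coefficients in (4) satisfy
$$E|\hat z_{ik}-z_k(X_i)|^2\le Ck^2/(n^2L_k). \tag{13}$$
For $|k|>n_i$ this follows from Lemmas 1 and 3.

For $|k|\le n_i$, the transfer function used is that of $v=0$. It is bounded below, and its distance from $1$ is at most $Ck^2E\sum_I\ell^3\le Ck^2/n^2$. By (8), the signal contributes at most $Ck^2/n^2$. Each noise term is multiplied by the difference between the averages of $e_{-k}$ over two adjacent arcs, divided by the transfer function. So the noise contributes at most $Cvk^2E\sum_I\ell^2\le Cvk^2/n$. Since $L_k\asymp1/(1+nv)$ in this range, (13) follows.

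The bridge $X_i(t)-tX_i(1)$ has Fourier coefficients $z_k(X_i)/(2\pi\mathrm ik)$ for $k\ne0$. By rotation invariance, $\hat y_i$ is conditionally unbiased for its integral. The signal part of the error of $\hat y_i$ is $\int g\,dX_i$, where $g(t)$ is the signed distance from $t$ to the midpoint of its arc. So the mean squared error is at most $CE\sum_I(\ell^3+v\ell^2)\le C/(n^2L_1)$.

Parseval's identity, conditional independence and (11) now bound the path risk by
$$\frac C{Dn^2}\sum_{k=1}^K\frac1{L_k}+C\sum_{k>K}\frac1{k^2}\le\frac CK. \tag{14}$$

**Step 2: The variance.** For later use, allow any $\mathcal G$-measurable weights with $|a_i|\le|w_i|$. Take $b_k=1/(2K)$ on $K<|k|\le2K$, where $1/m_{ik}\le CD$. Write $z_i=z(X_i)$ and $\varepsilon_i=\varepsilon_i(X_i)$. Then
$$a'(\hat\Sigma-\Sigma)a=\sum_{i\ne j}a_ia_j\big\{([z_i,z_j]-\Sigma_{ij})+2[\varepsilon_i,z_j]+[\varepsilon_i,\varepsilon_j]\big\}+\sum_ia_i^2(\hat\Sigma_{ii}-\Sigma_{ii}).$$

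By (7), $[z_i,z_j]-\Sigma_{ij}=J(H)$ with $H(t,u)=\sum_kb_ke_k(u-t)$. Since $\|H\|^2=1/(2K)$, the first part has second moment at most $C/K$.

The summands of the second part are orthogonal for distinct $i$. By Lemma 3, its second moment is at most $(\sum w_i^2)(\sum|w_j|)^2CD/K\le C/K$.

The summands of the third part are orthogonal for distinct unordered pairs. Its second moment is at most $(\sum w_i^2)^2CD^2/K\le C/K$.

Finally consider $\hat\Sigma_{ii}-\Sigma_{ii}$. Its signal part is $J(H)$, where $H$ indicates equal or adjacent durations, so $E\|H\|^2\le C/n$. Its part linear in the noise has variance at most $Cv$. Number the noise terms in time order and extend them by zero. The quadratic part is then $\sum_l(\eta_l-\eta_{l-1})(\eta_{l+1}-\eta_{l-2})$. This contains no squares and has second moment at most $Cnv^2$. So the diagonal contributes at most $C(1+nv)^2/(nD^2)$. This is at most $C/\omega(D)$, because $D\ge\max(1,nv)$. ∎

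## A.3. Proof of Theorem 2

Theorem 1 with $D=N$ gives the upper bounds.

**Step 1: A Gaussian submodel.** Take $X_i=\sqrt\theta\,W+\sqrt s\,W_i^*$ with independent scalar Brownian motions, and Gaussian noise of variance $v$. Given the times, the data are $\sqrt\theta\,G\dot W$ plus an independent Gaussian vector with covariance $V$, for a linear map $G$. Put $\mathcal I=G^*V^{-1}G$ and $\kappa_k=E\langle e_k,\mathcal Ie_k\rangle$.

The posterior covariance of the white noise $\dot W$ is $(1+\theta\mathcal I)^{-1}$. By Jensen's inequality, every estimator of $z_k(\bar X)$ has root mean squared error at least
$$\{\theta/(1+\theta\kappa_k)\}^{1/2}-(s/N)^{1/2}. \tag{15}$$
Since $\bar X(1)$ is observed, the path risk is at least the sum of the corresponding mean squared errors, with weights $(2\pi k)^{-2}$, over $k\ne0$.

Next, $\langle\bar X\rangle_1=\theta+s/N$, and the Fisher information for $\theta$ is
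$$\mathcal J(\theta)=\frac{E\operatorname{tr}q(\theta\mathcal I)}{2\theta^2},\qquad q(x)=\frac{x^2}{(1+x)^2}.$$
By the van Trees inequality (Gill and Levit 1995), the minimax squared error over an interval of length $d$ is at least $1/(\sup\mathcal J+4\pi^2/d^2)$.

For orthogonal projections with $Q_0+Q_1+Q_2=1$,
$$\operatorname{tr}q(\mathcal I)\le\operatorname{rank}Q_0+\operatorname{tr}q(Q_1\mathcal IQ_1)+\operatorname{tr}(Q_2\mathcal I). \tag{16}$$
To see this, write $\mathcal I=F^*F$ and $FF^*=\sum_jFQ_jF^*$, and use interlacing and monotonicity of eigenvalues. The argument applies to any increasing 1-Lipschitz $q$ with $q(0)=0$ and $q\le1$.

**Step 2: Bounding the information.** Take $s=1$ and $\theta\in[1/2,1]$. Fix $|k|\ge n$ and let $g(t)=\int_0^te_k$, so that $|g|\le1/|k|$ and $g(1)=0$. By the Cameron–Martin formula for a sum of independent Gaussian vectors, asset $i$ contributes
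$$\min_{u(0)=u(1)=0}\Big\{\|\dot u\|^2+v^{-1}\sum_\tau|g(\tau)-u(\tau)|^2\Big\}$$
to $\langle e_k,\mathcal Ie_k\rangle$. For $v=0$, the function $u$ must interpolate $g$.

If $v\le1/|k|$, let $u$ be the linear interpolant. The cost is $\langle e_k,P_i^+e_k\rangle$. By (9) and Lemma 1, its mean is at most $Cn^2L_k/k^2$.

If $v>1/|k|$, set $u(\tau)=g(\tau)$ when both adjacent durations exceed $v$. Set $u(\tau)=0$ otherwise, and interpolate linearly. Then $u$ vanishes on every duration of length at most $v$, and each such duration causes at most two misfits. The cost is at most $Ck^{-2}\sum(\ell+v)^{-1}$, summed over durations. Its mean is again at most $Cn^2L_k/k^2$.

Thus $\kappa_k\le CNn^2L_k/k^2$. By (11), $\kappa_k\le1/4$ for $|k|\ge CK$. For these $k$, (15) is bounded away from zero when $\theta=1$ and $N\ge2$. Hence $\mathcal R_{\rm path}\ge1/(CK)$.

Now apply (16) with $Q_1=0$ and with $Q_0$ the projection onto $|k|\le K$. This gives
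$$\sup_{1/2\le\theta\le1}\mathcal J(\theta)\le CK, \tag{17}$$
so $\mathcal R_{\rm var}\ge1/(CK)$.

**Step 3: Synchronous trading.** Take $X_i=\sqrt\theta\,W$ for all $i$, without noise. The unobserved Brownian bridges give a path risk of at least $\theta E\sum\ell^2/6\ge\theta/\{6(n+1)\}$. The Fisher information is at most $(n+1)/(2\theta^2)$. ∎

## A.4. Proof of Theorem 3

Put $\omega=n\sqrt{(c/s)N\log N}$ and $x_k=2\pi k/\omega$. We must show that the two risks are asymptotic to $c/(2\omega)$ and $8c^2/\omega$.

Fix $A>1$, and let $Q$ project onto the band $\mathcal B=\{k:1/A\le|x_k|\le A\}$. Constants may depend on $A$. We write $\epsilon_A$ for numbers that tend to zero as $A\to\infty$, and we let $A\to\infty$ last. By (10), whether or not a sample is reserved,
$$\frac s{Nm_k}=(c+o(1))x_k^2\quad\text{uniformly on }\mathcal B. \tag{18}$$
Also $\|Qu_I\|^2\le C\min(1,1/(\omega\ell))$.

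**Step 1: Lower bounds.** In the Gaussian submodel, $\mathcal I=s^{-1}\sum_iP_i^+$. The model belongs to $\mathcal P(c,s)$ when $\theta\le c-s/N$. Take $\theta=c-s/N$. Then (9), (15) and (18) give
$$\mathcal R_{\rm path}\ge\sum_{k\in\mathcal B}\frac{c+o(1)}{\omega^2(1+x_k^2)}=\frac{c-\epsilon_A+o(1)}{2\omega}. \tag{19}$$

For the variance, apply (16) to $c\mathcal I$, with $Q_1=Q$ and with $Q_0,Q_2$ projecting onto the frequencies below and above the band. By (9) and (11), the first and last terms have mean at most $(\epsilon_A+o(1))\omega$. Lemma 2, applied to each matrix entry, gives
$$E\Big\|\sum_iQ(P_i-M)Q\Big\|_F^2\le CN\int\|Qu_I\|^4d\nu\le\frac{CNn^2}\omega\le\frac{C\omega}{\log N}.$$
This matrix has dimension $O(\omega)$, so its nuclear norm has mean $o(\omega)$. By (9), replacing each $P_i^+$ by $P_i$ costs $O(\omega/n)$ in mean nuclear norm. By Lidskii's inequality, $\operatorname{tr}q$ is 1-Lipschitz in that norm. Therefore
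$$E\operatorname{tr}q(c\mathcal I)\le\sum_{k\in\mathcal B}(1+x_k^2)^{-2}+(\epsilon_A+o(1))\omega\le(\tfrac14+\epsilon_A+o(1))\omega .$$
Apply van Trees on $[c-2d,c-d]$ and then let $d\to0$. This gives $\liminf\omega\mathcal R_{\rm var}\ge8c^2$.

**Step 2: Upper bound for the path.** Use (6), with every $\tilde C_i$ equal to the pilot for $\bar X$. Let $y$ be the pilot error and let $U_i=X_i-\bar X$. Then
$$\check z_{ik}=z_k(X_i)+\varepsilon_{ik}(U_i)+\varepsilon_{ik}(y).$$
By (8), (18) and Lemmas 3 and 4, the average $N^{-1}\sum_i\check z_{ik}$ has mean squared error at most $(c+o(1))x_k^2$ on $\mathcal B$. It is conditionally unbiased, and $E|z_k(\bar X)|^2\le c$. After multiplication by $1/(1+x_k^2)$, its mean squared error is at most $(c+o(1))x_k^2/(1+x_k^2)$.

Use these coefficients in the band, the averaged coefficients of (4) below it, and zero above it. The band contributes the sum in (19). By (11) and the termwise bounds in (14), the other frequencies contribute at most $(\epsilon_A+o(1))/\omega$.

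**Step 3: The variance estimator.** Take $b_k\propto(1+x_k^2)^{-2}$ on $\mathcal B$, with $\sum b_k=1$. Define
$$\tilde V=N^{-2}\sum_{i\ne j}[\check z_i,\check z_j]+N^{-2}\sum_i\hat\Sigma_{ii}.$$
Up to a remainder, $\tilde V-\langle\bar X\rangle_1$ is the sum of the orthogonal terms
$$T_0=[z(\bar X),z(\bar X)]-\langle\bar X\rangle_1,\qquad T_1=\frac2N\sum_i[\varepsilon_i(U_i),z(\bar X)],\qquad T_2=\frac1{N^2}\sum_{i\ne j}[\varepsilon_i(U_i),\varepsilon_j(U_j)].$$
The remainder consists of terms containing $y$ and of diagonal terms. As in Section A.2, Lemmas 3 and 4 bound their second moments by $o(1/\omega)$ and $C/(nN^2)+C/(N^2\omega)$, respectively. Both are negligible.

Itô's isometry gives $ET_0^2\le2c^2\sum b_k^2$. Steps 4 and 5 show that
$$ET_1^2\le(4c^2+o(1))\sum b_k^2x_k^2,\qquad ET_2^2\le(2c^2+o(1))\sum b_k^2x_k^4. \tag{20}$$
The risk is then at most
$$(2c^2+o(1))\sum b_k^2(1+x_k^2)^2=\frac{2c^2+o(1)}{\sum_{\mathcal B}(1+x_k^2)^{-2}}=\frac{8c^2+\epsilon_A+o(1)}\omega .$$

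**Step 4: The term $T_1$.** Fix $i$, and take $U=U_i$ and $V=\bar X$ in (7). Define
$$\psi_I=\sum_kb_kf_I(k)e_k,\qquad H=\sum_Iu_I\otimes\psi_I,\qquad G=\sum_I\int u_I\psi_I\,d\langle U,V\rangle .$$
Then $[\varepsilon_i(U),z(V)]$ equals $J(H)+G$ minus its conditional mean given $\mathcal G$. Also
$$E\|H\|^2=\sum_k\frac{b_k^2}{m_k}\asymp\frac N\omega,\qquad\|\psi_I\|^2\le C\frac{N^2}{\omega^2}\min\Big(1,\frac1{\omega\ell}\Big).$$

We show that $\psi_I$ is concentrated near the ends of $I$, where $u_I$ typically has little mass. We have
$$\psi_I(t)=\ell^{-1/2}\{\Theta(t-a)-\Theta(t-a-\ell)\},\qquad\Theta=\sum_{k\in\mathcal B}\frac{b_k\,e_k}{2\pi\mathrm ik\,m_k}.$$
Up to a common factor of order $N/\omega^2$, the coefficients of $\Theta$ are $g(x_k)+o(1)$, where $g(x)=x(1+x^2)^{-2}1_{1/A\le|x|\le A}$.

Let $h=(\log N)/\omega$. For a compactly supported Lipschitz function $g_0$, Parseval's identity gives $\|(e_1-1)\sum g_0(x_k)e_k\|^2=O(1/\omega)$. So the squared norm of $\sum g_0(x_k)e_k$ on $h\le|t|\le1/2$ is $O(1/(h^2\omega))=o(\omega)$. Approximating $g$ by $g_0$ in $L^2(\mathbb R)$ yields
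$$\int_{h\le|t|\le1/2}\Theta^2\,dt=o(N^2/\omega^3).$$

Let $\mathcal N_I$ be the $h$-neighborhood of the two ends of $I$, and put
$$\Xi(I)=\min(1,2h/\ell)\|\psi_I\|^2+\|\psi_I1_{\mathcal N_I^c}\|^2 .$$
The preceding bounds give
$$\int\Xi\,d\nu\le C\frac{n^2N^2}{\omega^3}\{1+\log(h\omega)+o(\log N)\}=o(N/\omega).$$
The summand of $G$ is at most $C\sqrt{\Xi(I)}$ in absolute value. By Lemma 2, $\operatorname{Var}(G\mid\mathcal G)=o(N/\omega)$.

Put $\mathcal N=\bigcup_I\mathcal N_I$ and $H_0(t,u)=1_{\mathcal N^c}(t)H(t,u)1_{\mathcal N}(u)$. The arcs are disjoint, so $\|H-H_0\|^2\le\sum_I\Xi(I)$. Thus $EJ(H-H_0)^2=o(N/\omega)$.

In $J(H_0)$, the outer integrand against $dU$ vanishes on $\mathcal N$, and the one against $dV$ vanishes off $\mathcal N$. The two martingales are therefore orthogonal. Itô's isometry gives $EJ(H_0)^2\le cs\,E\|H\|^2$. Hence
$$E[\varepsilon_i(U),z(V)]^2\le(cs+o(1))\sum_kb_k^2/m_k.$$
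Together with (18) and orthogonality across $i$, this is the first bound in (20).

**Step 5: The term $T_2$.** Write $\Gamma_i=\Gamma_i(U_i)$. Then
$$ET_2^2=\frac2{N^4}\sum_{i\ne j}E\operatorname{tr}(b\Gamma_ib\Gamma_j)\le\frac2{N^2}\max_iE\|b^{1/2}\Gamma_ib^{1/2}\|_F^2 .$$
Let $H_{kl}(t,u)=E\{R_ie_{-k}(t)\overline{R_ie_{-l}(u)}\}$. Apply (7) with $U=V=U_i$ and average over the times. This gives
$$(\Gamma_i)_{kl}=\Gamma^0_{kl}+J(H_{kl}),\qquad\Gamma^0_{kl}=\int H_{kl}(t,t)\,d\langle U_i\rangle_t .$$
By (8), $0\preceq\Gamma^0\preceq s\operatorname{diag}(1/m_k)$. So $\|b^{1/2}\Gamma^0b^{1/2}\|_F^2\le s^2\sum b_k^2/m_k^2$, which yields the main term in (20). Since $b_k\le C/\omega$, it remains to prove that $\sum_{k,l}\|H_{kl}\|^2=o(\omega N^2)$.

This sum is the squared Hilbert–Schmidt norm of the covariance operator of $\sum_If_I\otimes u_I$. By Lemma 2, that operator is dominated by $C\int(f_I\otimes u_I)(f_I\otimes u_I)^*d\nu$. Therefore
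$$\sum_{k,l}\|H_{kl}\|^2\le C\iint|f_{I'}^*f_I|^2\langle u_I,u_{I'}\rangle^2\,d\nu\,d\nu .$$
By symmetry we may restrict to $\ell'\le\ell$, where $\langle u_I,u_{I'}\rangle^2\le\ell'/\ell$. Integrate over the positions and then over $\ell'$. The result is at most
$$C\sum_{k\in\mathcal B}\frac{n^4}{m_k^4k^4}\int_0^1\frac{\sin^2(\pi k\ell)}\ell e^{-n\ell/C}d\ell\le C\omega\frac{n^4N^4}{\omega^4}\log N\le\frac{C\omega N^2}{\log N}.$$
All bounds are uniform over $\mathcal P(c,s)$. ∎

## A.5. Proof of Theorem 4

Put $\omega=n\sqrt{\Lambda\log\Lambda}$, the order of the eigenvalues of $\Omega$. Define
$$\Phi_k=\Omega^2\{\Omega^2+(2\pi k)^2\}^{-1},\qquad\bar{\mathcal I}_k=\sum_im_{ik}\beta_i\beta_i'/s_i .$$
Lemma 1 gives
$$\sup_k\|(1+\bar{\mathcal I}_k)^{-1}-(1-\Phi_k)\|\to0,\qquad\sum_k\min(1,\|\bar{\mathcal I}_k\|)\le C\omega. \tag{21}$$
For the first claim, use (10) when $|k|\asymp\omega$. Both matrices tend to $0$ when $|k|/\omega\to0$, and to the identity when $|k|/\omega\to\infty$.

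Let $S_l$ be the grid cells, and put $p_k=\sum_l|\chi_{S_l}(k)|^2=\sin^2(\pi k\delta)/(\delta\pi^2k^2)$. These numbers sum to one. The Fourier series of $\cosh\{x(t-1/2)\}$ gives
$$\sum_kp_k\frac{(2\pi k)^2}{x^2+(2\pi k)^2}=\varphi(\delta x)\frac{1-e^{-x(1-\delta)}}{1-e^{-x}} .$$
Consequently,
$$\sum_kp_k\operatorname{tr}\{B'B(1-\Phi_k)\}=\mathcal R_\delta+o(\Lambda). \tag{22}$$

**Step 1: Part (a).** The information operator is now $\mathcal I=\sum_is_i^{-1}\beta_i\beta_i'\otimes P_i^+$. With $g_{il}=\beta_i1_{S_l}$, the smallest possible risk is $\sum_{i,l}E\langle g_{il},(1+\mathcal I)^{-1}g_{il}\rangle$.

Write $E\mathcal I=\bar{\mathcal I}+\mathcal E$, where $\bar{\mathcal I}$ is the Fourier multiplier with blocks $\bar{\mathcal I}_k$. By (9), $\mathcal E\succeq0$, and its diagonal blocks are at most $2\bar{\mathcal I}_k/(n-1)$. Put $G=(1+\bar{\mathcal I})^{-1}$. Convexity of the operator inverse gives
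$$E(1+\mathcal I)^{-1}\succeq G-G\mathcal EG.$$
By (21) and (22), $G$ contributes $\mathcal R_\delta+o(\Lambda)$. By Bessel's inequality, $G\mathcal EG$ contributes at most $C\Lambda\delta\operatorname{tr}(G\mathcal EG)\le C\Lambda\delta\omega/n$. This proves (a) when $\delta\omega\le\sqrt n$. Otherwise $\mathcal R_\delta=o(\Lambda)$, and (a) is trivial.

**Step 2: Part (c).** In this step the $S_l$ are the cells of the pooled grid, so $E\sum|S_l|^2\le2/(nN)$. Put $T=\mathcal I(1+\mathcal I)^{-1}$. Inequality (16) for $x/(1+x)$ gives $E\operatorname{tr}T\le C\omega$.

The best estimator improves on zero by $E\sum_{i,l}\langle g_{il},Tg_{il}\rangle$. Use Bessel's inequality for cells shorter than $t$, and $T\preceq1$ for the others. The improvement is at most $C\Lambda\{t\omega+1/(tnN)\}$. This is $o(\Lambda)$ for $t=(nN\omega)^{-1/2}$.

**Step 3: An oracle for part (b).** Reserve two samples. Fix $A>1$ and put $K_1=A\min(\omega,1/\delta)$. Let $\gamma$ be the $N\times r$ matrix with rows $\gamma_i'$, where
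$$\gamma_i=(\log\Lambda)\,\Omega^{-2}n_i^2\beta_i/s_i .$$
Then $\gamma'B=I_r$ and $|\gamma_i|^2\le C/(\Lambda N)$. Estimate $Bz_k(W)$ by
$$c_k=B\Phi_k\Big\{z_k(W)+\sum_i\gamma_i\varepsilon_{ik}(Z_i)\Big\}\quad\text{for }|k|\le K_1,$$
and by zero otherwise.

By (8), the errors at different frequencies are uncorrelated. By Lemma 1, $\sum_i\gamma_i\varepsilon_{ik}(Z_i)$ has covariance $(2\pi k)^2\Omega^{-2}+o(1)$, uniformly for $|k|\le A\omega$. So the error at $|k|\le K_1$ has second moment $\operatorname{tr}\{B'B(1-\Phi_k)\}+o(\Lambda)$. Moreover, $\sum_{|k|>K_1}p_k\|\Phi_k\|\le C/A$, with $C$ independent of $A$.

By (22), the grid increments of the path with derivative $\sum c_ke_k$ have risk at most $\mathcal R_\delta+C\Lambda/A+o(\Lambda)$.

**Step 4: Estimating the parameters.** Compute $\hat\Sigma$ from the first reserved sample, with $D=1$. Theorem 1 and polarization bound the mean squared error of each entry by $C/n_0$. The operator norm of $\hat\Sigma-BB'$ is therefore $O_p(1+N/\sqrt{n_0})=o_p(\Lambda)$.

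Let $\hat B\hat B'$ retain the positive parts of the $r$ largest eigenvalues of $\hat\Sigma$. The Powers–Størmer inequality gives
$$\min_{O'O=I_r}\|\hat BO-B\|_F^2\le\|\hat B\hat B'-BB'\|_*=o_p(\Lambda).$$
The estimator below is invariant under rotations of $\hat B$, so we may take $O=I_r$.

Project each row of $\hat B$ onto the ball of squared radius $C_0\Lambda/N$. This does not increase the error. If the smallest eigenvalue of $\hat B'\hat B$ is below $\Lambda/(2C_0)$, replace $\hat B$ by a fixed admissible matrix. Let $\hat s_i$ be the point of $[1/C_0,C_0]$ nearest to $\hat\Sigma_{ii}-|\hat\beta_i|^2$, and define $\hat\gamma$ and $\hat\Phi_k$ by substitution. The quantities
$$\Lambda^{-1}\|\hat B-B\|_F^2,\qquad N^{-1}\sum_i|\hat s_i-s_i|,\qquad\Lambda\|\hat\gamma-\gamma\|_F^2,\qquad\sup_k\|\hat\Phi_k-\Phi_k\| \tag{23}$$
are bounded and tend to zero in probability, hence in every $L^p$. Also $|\hat\gamma_i|^2\le C/(\Lambda N)$.

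**Step 5: The feasible estimator.** If $\alpha<1$, set $\tilde C_i=0$. If $\alpha=1$, set $\tilde C_i=\hat\beta_i'\tilde F$, where $\tilde F$ is the pilot for $\hat\gamma'X$ from the second reserved sample. Replace $c_k$ by
$$\hat c_k=\hat B\hat\Phi_k\sum_i\hat\gamma_i\check z_{ik}.$$
By Bessel's inequality, it suffices to prove that $\delta\sum_{|k|\le K_1}E|\hat c_k-c_k|^2=o(\Lambda)$. There are $O(1/\delta)$ terms, and $\Lambda m_{ik}\ge1/C$ for each of them.

With $y_i=\beta_i'W-\tilde C_i$,
$$\begin{aligned}\hat c_k-c_k={}&(\hat B\hat\Phi_k-B\Phi_k)\Big\{z_k(W)+\sum_i\gamma_i\varepsilon_{ik}(Z_i)\Big\}\\&+\hat B\hat\Phi_k\Big\{(\hat\gamma'B-I_r)z_k(W)+\sum_i(\hat\gamma_i-\gamma_i)\varepsilon_{ik}(Z_i)+\hat\gamma'z_k(Z)+\sum_i\hat\gamma_i\varepsilon_{ik}(y_i)\Big\}.\end{aligned}$$
Condition on $\mathcal G$ and use (23), Cauchy–Schwarz and the first bound in Lemma 3. The first line then has second moment $o(\Lambda)$. Since $\|\hat B\hat\Phi_k\|^2\le C\Lambda$, it remains to treat the four terms in the second pair of braces.

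The first term has second moment $o(1)$ by (23).

The second has second moment at most $C\Lambda\sum_i\big\||\hat\gamma_i-\gamma_i|^2\big\|_2$. This is $o(1)$, because the variables $\Lambda N|\hat\gamma_i-\gamma_i|^2$ are bounded and their average tends to zero in mean.

For the third, the Gaussian matrix $(z_k(Z_i))_{i,k}$ has mean squared operator norm at most $C(N+K_1)$. Hence
$$\delta\sum_{|k|\le K_1}E|\hat\gamma'z_k(Z)|^2\le C\delta(N+K_1)/\Lambda\to0 .$$

The fourth has second moment at most $C(\Lambda N)^{-1}\sum_iE|\varepsilon_{ik}(y_i)|^2$. If $\alpha<1$, then $y_i$ has size $C\Lambda/N\to0$, and Lemma 3 makes this $o(1)$. If $\alpha=1$, write
$$y_i=(\beta_i-B'\hat\gamma\hat\beta_i)'W-\hat\beta_i'\{\gamma'Z+(\hat\gamma-\gamma)'Z\}+\hat\beta_i'(\hat\gamma'X-\tilde F).$$
By (23) and Hölder's inequality, the first two paths have sizes whose average over $i$ is $o(1)$. By Lemma 4, the third has size $o(1)$ when $|k|\ge nN^{1/4}$. For smaller $|k|$ it has size $C$, and $1/(Nm_{ik})\to0$. So the fourth term is again $o(1)$ in mean square.

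Letting $A\to\infty$ sufficiently slowly proves (b). ∎

## A.6. Proof of Theorem 5

Split the trades of each asset at random into two halves. From the first, compute $\hat\Sigma^0$ with $D=1$, so that $\|\hat\Sigma^0-\Sigma\|_F=O_p(N/\sqrt n)$. Let $U$ and $\hat U$ contain the $r$ leading eigenvectors of $\Sigma$ and $\hat\Sigma^0$. By Yu et al. (2015), for some orthogonal $O$,
$$\|\hat U-UO\|_F\le\frac{2^{3/2}\|\hat\Sigma^0-\Sigma\|_F}{\lambda_r-\lambda_{r+1}}=O_p(n^{-1/2}).$$
Row $i$ of $U$ has squared norm at most $\Sigma_{ii}/\lambda_r\le C_0^3/N$. Project the rows of $\hat U$ onto the ball with this squared radius, which preserves the bound. Put $\tilde U=\hat U(\hat U'\hat U)^{-1/2}$.

Compute $\hat\Sigma$ from the second half with $D=N$, and let $\hat\lambda_j$ be the eigenvalues of $\tilde U'\hat\Sigma\tilde U$. For each fixed unit vector $x$, the entries of $\hat Ux/(C\sqrt N)$ are at most $1/N$ in absolute value. Step 2 of Section A.2 and polarization therefore give
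$$\|\tilde U'(\hat\Sigma-\Sigma)\tilde U\|=O_p\big(N/\sqrt{\omega(N)}\big).$$

By interlacing, the $j$th eigenvalue of $\tilde U'\Sigma\tilde U$ is at most $\lambda_j$. Since $\Sigma\succeq U\operatorname{diag}(\lambda_1,\dots,\lambda_r)U'$, it is at least
$$\lambda_j\,\sigma_{\min}^2(U'\tilde U)=\lambda_j\{1-\|(I_N-UU')\tilde U\|^2\}=\lambda_j\{1-O_p(1/n)\}.$$
Weyl's inequality and $\lambda_j\ge N/C_0$ give the upper bound.

In the submodel of Section A.3 with $s=1$, we have $\lambda_1=N\theta+1$ and $\lambda_2=1$. By (17), two values of $\theta$ at a distance that is a small multiple of $\omega(N)^{-1/2}$ give laws whose total variation distance is at most $1/2$. Hence no estimator has relative error $o_p(\omega(N)^{-1/2})$ uniformly. ∎
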